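\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[]{Finite-Sample Limits of Bounds and Sensitivity Analysis Under Outcome-Independent MNAR Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pe\~na's bounds for a causal effect with a categorical confounder missing not at random are not sharp. We determine how far a uniformly valid confidence interval can improve them, given $n$ records and $K$ categories. For the assumption-free bounds, we locate the best possible confidence limits for any contrast, at each distribution that meets a margin condition and has risks bounded away from 0 and 1. The error is of the order of one stratum's standard error divided by the margin. In an example, the effect is point identified, yet Pe\~na's bounds are asymptotically unimprovable up to an exact threshold for $n$. For the sensitivity analysis of the risk difference, we find the minimax distance to the sharp bounds up to constants, given a margin, categories of comparable size, and sensitivity parameters at least a factor of two away from $1/K$.
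\end{abstract}

\maketitle

\section{Introduction}

Consider the causal graph with the edges $U\to E$, $U\to D$, $E\to D$, $U\to R$ and $E\to R$. The exposure $E$ and the outcome $D$ are binary and always recorded. The confounder $U$ has $K\ge2$ categories and is recorded only if $R=0$. It is thus missing not at random (MNAR), by an outcome-independent mechanism.

The work \cite{Pena} bounds any contrast between the counterfactual risks in this graph, for any $K$, and adds a sensitivity analysis. It also shows that neither pair of bounds is sharp. Sharpening them is easy if the distribution of the observed data is known. We ask how much of that gain is available from $n$ independent records. We call an interval, possibly randomized, \emph{honest} if it covers the true contrast with probability at least $0.95$ under every distribution in the model. We give two answers, both under a margin condition stated below.
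\begin{itemize}
\item For the assumption-free bounds, we give a formula for the best honest limits at each single distribution with risks bounded away from 0 and 1. No honest interval does better by more than a remainder term, even if it is designed for that distribution. A plug-in interval without any correction for multiplicity attains the limits, up to the same remainder.
\item Suppose that the analyst bounds $p(U=u|E,R=1)$ from below by $\alpha\le1/(2K)$ and from above by $\beta\ge2/K$. For categories of comparable size and margin $\gamma$, the minimax distance from an honest interval for the risk difference to the sharp bounds is of order $\min(1,r/\gamma)$, where
\begin{equation}\label{eq:r}
r=\frac{\log(K\beta)}{\log K}\,\log\Big(1+\sqrt{\frac{K\log K}{n}}\Big).
\end{equation}
\end{itemize}

The works \cite{DG,YWD} study point identification under this mechanism, and \cite{SH} derives its testable implications. The closest work to ours is \cite{CSX}. It obtains sharp bounds for a mean by linear programming under the same kind of conditional independence, with asymptotic confidence regions for a fixed number of categories. Our Lemma~\ref{lem:sharp} is such a program, and we claim no novelty for it. The works \cite{Dufour,Buecker} show how weak identification limits inference, which is the role of our margin. The work \cite{Zeng} gives minimax bounds for an identified effect when a confounder with many categories is fully observed. The work \cite{Ye} studies inference for the union of a fixed number of bounds. We know of no earlier optimality result for confidence limits in the present model when $K$ is large.

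We borrow several ideas. The plug-in interval rests on the intersection-union principle \cite{Berger}, and the first lower bound on the truncated second moment method \cite{IS}. The second result uses moment matching \cite{LNS,CL} and its local version \cite{HJW}. These methods have been applied to the smallest of many means \cite{CDRV} and to populations of binomial parameters \cite{Vin}. For $K\beta$ fixed and $n\ge K\log K$, our $r$ has the form of the Wasserstein rate in \cite{Vin}.

Section~\ref{sec:bounds} treats the assumption-free bounds and Section~\ref{sec:SA} the sensitivity analysis, each with an example. Section~\ref{sec:disc} discusses limitations. The appendices prove the theorems.

\section{Bounds}\label{sec:bounds}

As in \cite{Pena}, the model consists of the distributions that factorize according to the graph and have $p(D,E,U,R=0)>0$. Write $\bar e=1-e$ and
\begin{align*}
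w_e(u)&=p(E=e,U=u,R=0),&\mu_e(u)&=p(D=1|E=e,U=u,R=0),\\
\pi_e&=p(E=e,R=1),&q_e(u)&=p(U=u|E=e,R=1).
\end{align*}
If $\pi_e=0$, then $q_e$ may be chosen freely. Let $d_e=\sum_uq_e(u)\mu_e(u)$, which is the observable $p(D=1|E=e,R=1)$. By Equations 1 and 2 in \cite{Pena}, the counterfactual risk $\theta_e=p(D_e=1)$ is $\theta_e=B_e+\pi_{\bar e}y_e$, where
\[
B_e=p(D=1,E=e)+\sum_uw_{\bar e}(u)\mu_e(u),\qquad y_e=\sum_uq_{\bar e}(u)\mu_e(u).
\]
Only $y_e$ is not identified. A \emph{contrast} is a function $g(\theta_1,\theta_0)$, possibly infinite, that is nondecreasing in $\theta_1$ and nonincreasing in $\theta_0$. Arguments outside $[0,1]$ are clipped.

Let $Q$ be a polytope of distributions known to contain $q_0$ and $q_1$. In this section, it contains all the distributions of $U$. Put $\mu(u)=(\mu_0(u),\mu_1(u))$ and
\[
Z=\Big\{\sum_uq(u)\mu(u):q\in Q\Big\},\qquad Y_e=\{a_e:(a_0,a_1)\in Z,\ a_{\bar e}=d_{\bar e}\}.
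\]
We say that $p$ has \emph{margin} $\gamma>0$ if, for both $e$, the projection of $Z$ on axis $e$ contains $[d_e-\gamma,d_e+\gamma]$. Here this means that $\min_u\mu_e(u)+\gamma\le d_e\le\max_u\mu_e(u)-\gamma$.

\begin{lemma}\label{lem:sharp}
The pairs $(\theta_0,\theta_1)$ compatible with the observed distribution form the rectangle with sides $B_e+\pi_{\bar e}Y_e$. Under margin $\gamma$, every $a\in Z$ has $a_e$ within $|a_{\bar e}-d_{\bar e}|/\gamma$ of $Y_e$.
\end{lemma}

\begin{proof}
Clearly $y_e\in Y_e$. Conversely, take any $q_0,q_1\in Q$ that reproduce $d_0,d_1$. Set $p(E=e,U=u,R=1)=\pi_eq_e(u)$ and $p(D=1|E=e,U=u,R=1)=\mu_e(u)$. This reproduces the observed distribution. It factorizes because $D\perp R|E,U$ and the graph is complete on $U,E,R$. For the second claim, mix $a$ with a point of $Z$ whose coordinate $\bar e$ lies at distance $\gamma$ on the other side of $d_{\bar e}$. That point needs weight at most $|a_{\bar e}-d_{\bar e}|/\gamma$.
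\end{proof}

Thus, the sharp bounds are chords of the polygon $Z$, whereas the bounds in \cite{Pena} are its projections. We now define the counterpart of the chords at sample size $n$. Let $\kl(a,\mu)$ be the Kullback--Leibler divergence between two Bernoulli distributions. For $a\in[0,1]^2$ and closed $S\subseteq[0,1]^2$, let
\[
I_u(a)=n\sum_ew_e(u)\big(1-\exp\{-\kl(a_e,\mu_e(u))\}\big),\qquad\capa(S)=\sum_u\exp\{-I_u(S)\},
\]
where $I_u(S)=\min_SI_u$ and $I_u(\emptyset)=\infty$. Informally, $\capa(S)$ counts the categories whose empirical risks fall in $S$. Define
\begin{align*}
y_e^+&=\inf\big\{y:\capa\{a:a_e\ge y+s(a_{\bar e}-d_{\bar e})\}<1\text{ for some }s\in\mathbb R\big\},\\
y_e^-&=\sup\big\{y:\capa\{a:a_e\le y+s(a_{\bar e}-d_{\bar e})\}<1\text{ for some }s\in\mathbb R\big\},
\end{align*}
and $\theta_e^\pm=B_e+\pi_{\bar e}y_e^\pm$. A set containing some $\mu(u)$ has $\capa\ge1$, so $Y_e\subseteq[y_e^-,y_e^+]\subseteq[0,1]$.

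Next, we define the plug-in intervals. Hats denote empirical values, and $n_e(u)=n\hat w_e(u)$. Give each of the proportions $\mu_e(u),d_e,\pi_e$ the interval of half-width $2/\sqrt j$ around its estimate, intersected with $[0,1]$, where $j$ is the denominator of the estimate. If $j=0$, use the estimate $1/2$ and the interval $[0,1]$. Give $B_e$ the interval around $\hat B_e$ of half-width
\[
b_e=\frac2{\sqrt n}+\frac12\sum_{u:n_e(u)=0}\hat w_{\bar e}(u)+2\Big(\sum_{u:n_e(u)>0}\frac{\hat w_{\bar e}(u)^2}{n_e(u)}\Big)^{1/2}.
\]
Each $\mu(u)$ now has a box. Let $\hat Z$ be the convex hull of the $K$ boxes. Let $\hat\Theta_e$ be the set of values $B+\pi a_e$ with $a\in\hat Z$ and with $B,\pi,a_{\bar e}$ in the intervals for $B_e,\pi_{\bar e},d_{\bar e}$.

\begin{theorem}\label{thm:1}
Under every distribution in the model, $\hat\Theta_0\times\hat\Theta_1$ contains the sharp rectangle with probability at least $0.95$. It thus gives an honest interval for every contrast.

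Moreover, for each $\eta>0$ there is a constant $C$ such that the following holds for all $n$ and $K$. Let $p$ have margin $\gamma$ and $\eta\le\mu_e(u)\le1-\eta$ for all $e,u$. Put
\[
N=n\min_{e,u}w_e(u),\qquad\varepsilon=\frac C{\gamma\sqrt N}.
\]
\begin{itemize}
\item[(a)] Under $p$, every honest interval for a contrast $g$ has upper limit at least $g(\theta_1^+-\varepsilon,\theta_0^-+\varepsilon)$ with probability at least $0.94$. It has lower limit at most $g(\theta_1^-+\varepsilon,\theta_0^+-\varepsilon)$ with probability at least $0.94$.
\item[(b)] Under $p$, with probability at least $0.95$, $\hat\Theta_e\subseteq[\theta_e^--\varepsilon,\theta_e^++\varepsilon]$ for both $e$.
\end{itemize}
\end{theorem}

The remainder $\varepsilon$ has no factor $\log K$, whereas $\theta_e^\pm$ can lie a distance of order $\varepsilon\sqrt{\log K}$ from the sharp bounds. Noise pushes the hull of many estimated points outwards. The theorem says that an honest analyst cannot remove this bias, and need not add to it.

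\subsection{Example}

In the ternary example of \cite{Pena}, Lemma~\ref{lem:sharp} narrows the bounds on the risk ratio from $[0.74,1.44]$ to $[0.82,0.92]$. We now show that such gains can be entirely out of reach.

Let $K$ be even. Let half of the categories have $\mu(u)=(\frac12-\gamma,\frac34)$ and the others $\mu(u)=(\frac12+\gamma,\frac14)$. Take $w_e(u)=1/(3K)$, $\pi_0=1/3$, $\pi_1=0$ and $q_e$ uniform. The risk difference is $(y_1-\frac12)/3$. It is point identified and equals zero, because $Z$ is a segment. The bounds in \cite{Pena} are $\pm1/12$. Let
\[
K\to\infty,\qquad\gamma\to0,\qquad\frac{3K\log K}{2n\gamma^2}\to\zeta^2\in(0,\infty).
\]
Then $\varepsilon=O(1/\sqrt{\log K})$. A half-plane has $\capa\ge1$ if it meets a set $\{I_u\le\log(K/2)\}$, and $\capa<1$ if it misses all the sets $\{I_u\le\log K\}$. So $y_1^\pm$ lie between the ends of the chords of the two corresponding convex hulls. On these sets,
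\[
I_u(a)=(1+o(1))\,N\big(2(a_0-\mu_0(u))^2+\tfrac83(a_1-\mu_1(u))^2\big).
\]
In the coordinates $((a_0-\frac12)/\gamma,a_1)$, both hulls therefore tend to the hull of $[-1-\zeta,-1+\zeta]\times\{\frac34\}$ and $[1-\zeta,1+\zeta]\times\{\frac14\}$. Its chord at zero has the ends $\frac12\pm\frac14\min(1,\zeta)$. By Theorem~\ref{thm:1}, the best honest limits for the risk difference tend to
\[
\pm\tfrac1{12}\min(1,\zeta).
\]
An interval may always ignore records. Hence, for $n\le\frac32K\log K/\gamma^2$, no honest interval asymptotically removes any part of the bounds in \cite{Pena}, although the sharp bounds are a single point. The constant $3/2$ is exact.

\section{Sensitivity Analysis}\label{sec:SA}

In the two-parameter sensitivity analysis of \cite{Pena}, the analyst asserts that $\alpha\le q_e(u)\le\beta$ for all $e,u$. This gives $\alpha\sum_u\mu_e(u)\le y_e\le\beta\sum_u\mu_e(u)$. The sharp bounds follow from Lemma~\ref{lem:sharp} when $Q$ is the set of distributions with $\alpha\le q(u)\le\beta$. From now on, $Z$ and the margin refer to this $Q$.

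Let $\mathcal M$ be the model restricted by the assertion. Fix $\kappa\ge3$. Let $\mathcal P$ contain the members of $\mathcal M$ with margin $\gamma$ and $1/\kappa\le Kw_e(u)\le\kappa$ for all $e,u$.

\begin{theorem}\label{thm:2}
There are an absolute constant $c>0$ and a constant $C=C(\kappa)$ such that the following holds. Let $n\ge1$, $K\ge2$, $0\le\alpha\le1/(2K)$, $2/K\le\beta\le1$ and $0<\gamma\le1/64$, and let $r$ be as in Equation~\ref{eq:r}.
\begin{itemize}
\item[(a)] Take any interval for the risk difference that is honest on $\mathcal P$. Under some $p\in\mathcal P$, its upper limit exceeds the sharp upper bound by at least $c\min(1,r/\gamma)$ with probability at least $0.9$.
\item[(b)] Some interval, not depending on $\gamma$, is honest on all of $\mathcal M$ and, under every $p\in\mathcal P$, extends at most $C\min(1,r/\gamma)$ beyond the sharp bounds with probability at least $0.95$.
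\end{itemize}
\end{theorem}

Thus, $\beta$ controls both the width of the sharp bounds and the sample size needed to approach them. In the stated range, $\alpha$ does not affect the rate.

\subsection{Example}

Fix $\gamma$ and let $K\to\infty$. Theorem~\ref{thm:2} gives the following for three analysts.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
$\beta$&Order of $r$ for $n\ge K\log K$&$r\to0$ if and only if\\\hline
$K^{-s}$, fixed $0\le s<1$&$\sqrt{K\log K/n}$&$n/(K\log K)\to\infty$\\
$(\log K)/K$&$\log\log K\sqrt{K/(n\log K)}$&$n\ge K^{1-o(1/\log\log K)}$\\
$b/K$, fixed $b\ge2$&$\sqrt{K/(n\log K)}$&$n\ge K^{1-o(1)}$
\end{tabular}
\end{center}
Even $\beta=K^{-0.99}$ leaves the rate of the assumption-free problem unchanged. In contrast, the last analyst can approach the sharp bounds with $n=K/\log K$ records, when almost no category has been observed.

\section{Discussion}\label{sec:disc}

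The gap between the bounds in \cite{Pena} and the sharp bounds can overstate the room for improvement. Theorem~\ref{thm:1} gives the attainable limits distribution by distribution, and Theorem~\ref{thm:2} gives their worst-case order under the sensitivity model. The regularity conditions concern only the distribution at which length is measured. The coverage of our intervals does not depend on them.

The results have limitations. For fixed $K$, the remainder in Theorem~\ref{thm:1} is as large as the effect it describes, so it gives only a rate there. We have not optimized the constants. The interval in Theorem~\ref{thm:2} is defined by test inversion, and we do not claim that it can be computed efficiently. We leave open a version of Theorem~\ref{thm:2} for categories of very unequal size.

\appendix

\section{On the Optimality of the Plug-In Intervals}

Distances between points are in the maximum norm. In this appendix, $c$ and $C$ depend only on $\eta$ and may change from line to line. In (a) and (b) we may assume that $N$ exceeds any such constant, as the claims are otherwise trivial or follow from the bound on $\Ex b_e$ below. Note that $n\ge2KN$.

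\begin{lemma}\label{lem:move}
Let $z>0$. Obtain $a'$ from $a$ by moving each $a_e$ a distance $2z/(\eta\sqrt N)$ towards $\mu_e(u)$, stopping there if it is reached. Then $\sqrt{I_u(a')}\le(\sqrt{I_u(a)}-z)_+$. In particular, $\|a-\mu(u)\|\le2\sqrt{I_u(a)}/(\eta\sqrt N)$.
\end{lemma}

\begin{proof}
Let $k(x)=\kl(x,\mu)$ with $\mu=\mu_e(u)$. Then $\eu^{-k}\ge\eta$. Also, $|k'|\ge k/|x-\mu|$ by convexity, and $k\ge2(x-\mu)^2$ by Pinsker's inequality. Hence the derivative of $\sqrt{1-\eu^{-k}}$ has modulus at least $\eta|k'|/(2\sqrt k)\ge\eta/2$. So each of the two numbers $\sqrt{nw_e(u)(1-\eu^{-k})}$ falls by at least $z$ or to zero. The same then holds for their Euclidean norm.
\end{proof}

\subsection*{Coverage}
Each end of $Y_0$ and $Y_1$ comes from a boundary point of $Z$, and so from a mixture of two points $\mu(u)$. This singles out at most eight non-random categories. Since $\hat Z$ is convex, it suffices to cover their 16 risks, together with $d_e$, $\pi_e$ and $B_e$.

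The error of $\hat B_e$ has three parts, one for each term of $b_e$. The first is the error of $\hat p(D=1,E=e)+\sum_u\hat w_{\bar e}(u)\mu_e(u)$, a mean of independent variables in $[0,1]$. The second comes from the empty strata and is bounded deterministically. The third is a weighted sum of outcomes, which are independent given the other observed variables. In all, we use Hoeffding's inequality 24 times, conditionally where needed. The failure probability is at most $48\eu^{-8}<0.02$.

\subsection*{Proof of Theorem~\ref{thm:1}(b)}
We treat the upper end of $\hat\Theta_e$. The lower end is symmetric. Choose $y\le y_e^++N^{-1/2}$ and $s$ such that $H=\{a:a_e\ge y+s(a_{\bar e}-d_{\bar e})\}$ has $\capa(H)<1$. No $\mu(u)$ lies in $H$ and $y\le2$, so the margin gives $|s|\le2/\gamma$.

Divide the records into five cells: the four values of $(D,E)$ among the complete cases with $U=u$, and the rest. Let $J_u$ be $n$ times the Kullback--Leibler divergence of the empirical from the true cell probabilities. By \cite{Agrawal}, $\Pr(J_u\ge x)\le(\eu x/4)^4\eu^{-x}$ for $x>4$. At $x=(\sqrt{I_u(H)}+5)^2$, this is at most $0.001\exp\{-I_u(H)\}$. So, with probability at least $0.999$,
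\begin{equation}\label{eq:J}
\sqrt{J_u}<\sqrt{I_u(H)}+5\quad\text{for all }u.
\end{equation}

We claim that every $a$ in the box of $u$ is within $C/\sqrt N$ of some $a'$ with $I_u(a')\le J_u$. For $i=0,1$, let $\lambda_i=nw_i(u)$ and $\phi_i(x)=x\log(x/\lambda_i)-x+\lambda_i$. Write $J_u$ as a sum of five nonnegative terms of this form and drop the fifth. This gives
\[
J_u\ge\sum_i\big[\phi_i(n_i(u))+n_i(u)\kl(\hat\mu_i(u),\mu_i(u))\big].
\]
Choose $c$ so that $\phi_i\ge(1-\eta)\lambda_i$ on $[0,c\lambda_i]$. If $n_i(u)\le c\lambda_i$, keep $a_i'=a_i$. Term $i$ of $I_u$ never exceeds $(1-\eta)\lambda_i$, so it is at most the bracket. Otherwise, put $a'_i=\hat\mu_i(u)$, a move of at most $2/\sqrt{cN}$. Term $i$ is again at most the bracket, because $\min_x[\phi_i(x)+xk]=\lambda_i(1-\eu^{-k})$. This proves the claim.

Since $I_u(H)>0$, Equation~\ref{eq:J} and Lemma~\ref{lem:move} with $z=5$ put every point of every box within $C/\sqrt N$ of a point of the square outside $H$. By linearity,
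\[
a_e\le y+s(a_{\bar e}-d_{\bar e})+C/(\gamma\sqrt N)\quad\text{for all }a\in\hat Z.
\]
On the coverage event, any $a_{\bar e}$ in the interval for $d_{\bar e}$ satisfies
\[
\pi_{\bar e}|a_{\bar e}-d_{\bar e}|\le(\hat\pi_{\bar e}+2/\sqrt n)\min(1,4/\sqrt{n\hat\pi_{\bar e}})\le6/\sqrt n .
\]
Finally, $b_e\le2/\sqrt n+3\sum_u\hat w_{\bar e}(u)(1+n_e(u))^{-1/2}$. The sum has mean at most $N^{-1/2}$, because $\Ex[1/(1+\mathrm{Bin}(n-1,w))]\le1/(nw)$. So $b_e\le C/\sqrt N$ with probability at least $0.99$. These bounds give $\sup\hat\Theta_e\le\theta_e^++\varepsilon$. Over all four ends, the failure probabilities sum to less than $0.05$. \qed

\subsection*{Proof of Theorem~\ref{thm:1}(a)}
We treat the upper limit. The lower limit is symmetric. We construct a random member $p'$ of the model with $\theta_1(p')\ge\theta_1^+-\varepsilon$ and $\theta_0(p')\le\theta_0^-+\varepsilon$, such that the marginal law of a sample from $p'$ is within total variation $0.01$ of that from $p$. Honesty at every $p'$ then proves the claim.

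\emph{Step 1: four targets.} Let $y=y_1^+-N^{-1/2}$. For every $s$, the set $\{a:a_1\ge y+s(a_0-d_0)\}$ has $\capa\ge1$. Let $H_s^+$ and $H_s^-$ be its parts with $a_0\ge d_0$ and $a_0\le d_0$. The two sets $\{s:\capa(H_s^\pm)\ge1/2\}$ cover $\mathbb R$. They are closed, because each $I_u$ is continuous on the compact square. They are nonempty, because by the margin $H_s^\pm$ contains some $\mu(u)$ as $s\to\mp\infty$. Hence they share a point $s$. Let $S_1=H_s^+$ and $S_2=H_s^-$.

Every segment from $S_1$ to $S_2$ contains a point with $a_0=d_0$ and $a_1\ge y$. Likewise, there are $S_3,S_4$ with $\capa\ge1/2$ such that every segment between them contains a point with $a_1=d_1$ and $a_0\le y_0^-+N^{-1/2}$.

\emph{Step 2: candidate categories.} Let $z$ be a large constant and $h=2z/(\eta\sqrt N)$. Reserve categories that attain the minimum and maximum of $\mu_0$ and $\mu_1$. If $I_u(S_i)\le z^2$ for some $u$, then $\mu(u)$ is within $h$ of $S_i$, and we reserve one such $u$ too. Call the other indices $i$ active.

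For an active $i$, every term of $\capa(S_i)$ is below $\eu^{-z^2}$. Discard three kinds of categories from this sum:
\begin{itemize}
\item the reserved ones, which contribute at most $8\eu^{-z^2}$;
\item those with $I_u(S_i)>\log(8K)$, which contribute at most $1/8$;
\item those with $(w_0(u)+w_1(u))\sqrt{I_u(S_i)}>1$, which contribute at most $z\eu^{-z^2}$, since $\sqrt x\eu^{-x}$ decreases for $x\ge1$.
\end{itemize}
At least $1/4$ remains. Assign every category independently and uniformly to one of the four indices. By Chebyshev's inequality, an active index keeps less than $1/32$ with probability at most $64\eu^{-z^2}<1/4$. So there are disjoint sets $T_i$ of undiscarded categories with
\[
c_i=\sum_{u\in T_i}\exp(-I_u^*)\ge1/32,\qquad\text{where }I_u^*=I_u(S_i)\text{ for }u\in T_i.
\]
For $u\in T_i$, Lemma~\ref{lem:move} gives $a^u\in(0,1)^2$ within $h$ of $S_i$ such that $\sqrt{I_u(a^u)}\le\sqrt{I_u^*}-z$.

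\emph{Step 3: the alternative.} Independently for each active $i$, draw $u\in T_i$ with probability $\exp(-I_u^*)/c_i$. Multiply $w_e(u)$ by $\exp\{-\kl(a^u_e,\mu_e(u))\}$ and replace $\mu(u)$ by $a^u$. This turns the observed distribution into a measure $\tilde p$. Direct calculation gives
\[
1-\sum\tilde p=\sum\big(\tilde p\log(\tilde p/p)-\tilde p+p\big)=\frac1n\sum_{u\text{ drawn}}I_u(a^u)\le\frac{4\log(8K)}n\le\frac CN,
\]
where the first two sums run over the observed cells. Let $p'$ be $\tilde p$ normalized. The second sum dominates $\sum(\sqrt{\tilde p}-\sqrt p)^2$, so $\sum|p'-p|\le C/\sqrt N$. By Lemma~\ref{lem:move} and the third discarding rule, $w_{\bar e}(u)|a_e^u-\mu_e(u)|\le C/\sqrt N$ for each drawn $u$. Hence $B_e$ and $\pi_e$ change by at most $C/\sqrt N$.

The $d_e$ and the reserved risks are unchanged. So $p'$ is the observed distribution of a member of the model with margin $\gamma$. Its polygon has a point within $h$ of each $S_i$. By Step 1 and Lemma~\ref{lem:sharp}, we can choose that member to have $\theta_1\ge\theta_1^+-\varepsilon$ and $\theta_0\le\theta_0^-+\varepsilon$.

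\emph{Step 4: indistinguishability.} Let $\nu=n+z\sqrt n$. Consider independent Poisson cell counts with means $\nu p$ or $\nu\tilde p$. For large $N$, the total count has mean between $n+z\sqrt n/2$ and $2n$. It is thus below $n$ with probability at most $8/z^2$. Otherwise, $n$ of the records chosen at random form a sample from $p$ or $p'$. So it suffices to compare the Poisson experiments, at a cost of $16/z^2$.

Their likelihood ratio is $\prod_i\bar\Lambda_i$, where $\bar\Lambda_i=\sum_{u\in T_i}\exp(-I_u^*)\Lambda_u/c_i$ and $\Lambda_u$ is the likelihood ratio for modifying category $u$. The $\Lambda_u$ are independent under $p$. Write $I=I_u(a^u)$. When $u$ is modified, $\log\Lambda_u$ has mean $\nu I/n\le I+1$. Its variance is at most $CI$, with $C$ independent of $z$. Indeed, the ratios $\rho=\tilde p/p$ are at most $1/\eta$, and $\rho\log^2\rho\le C(\rho\log\rho-\rho+1)$ on that range. Therefore, with probability at least $1-C/z^2$ under the modification,
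\[
\log\Lambda_u\le I+1+z\sqrt I\le I_u^*+1-z^2 .
\]
Delete from $\bar\Lambda_i$ the terms that violate this bound. Under $p$, what remains has mean in $[1-C/z^2,1]$. Its terms are independent and at most $32\eu^{1-z^2}$, so its variance is at most $32\eu^{1-z^2}$. For large $z$, then, $\bar\Lambda_i\ge0.999$ with probability at least $0.999$. The total variation $\Ex(1-\prod_i\bar\Lambda_i)_+$ is at most $0.008$, and $16/z^2\le0.002$. \qed

\section{On the Lower Bound for the Sensitivity Analysis}

We need two distributions with equal moments but different upper tails.

\begin{lemma}\label{lem:mom}
Let $1\le m\le k$ be integers, $0<\epsilon\le1/2$, $0<\omega\le17^{-m}$ and $\delta=\epsilon m/(40k)$. There are distributions $G_0,G_1$ on $[-1,1]$ with the same first $k$ moments such that $G_1(\{\delta\})\ge\omega$ and $\int x_+\,dG_0\le2\epsilon\omega\delta$.
\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes $z_i=-\delta(1+i/m)$. Then $\sum_i|\ell_i(\delta)|\le(6m)^{m-1}/(m-1)!\le17^m/6$. Let $\Lambda$ be the signed measure with $\Lambda P=P(\delta)-\sum_i\ell_i(\delta)P(z_i)$. The interpolation remainder formula gives $|\Lambda P|\le(3\delta)^m|P^{(m)}(x)|/m!$ for some $x\in[-2\delta,\delta]$.

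Let $P$ have degree at most $k$ and maximum modulus $\|P\|$ on $[-1,1]$. The standard bound $|P(\cos v)|\le\eu^{k|\mathrm{Im}\,v|}\|P\|$ gives $|P(z)|\le\eu^{2k|\mathrm{Im}\,z|}\|P\|$ for complex $|z|\le1/2$. Cauchy's estimate with radius $m/(4k)$ now yields
\[
|\Lambda P|\le(12\sqrt\eu\,k\delta/m)^m\|P\|\le\epsilon\|P\|/2.
\]
By Bernstein's inequality, $|P'|\le2k\|P\|$ on $[-\frac14,\frac14]$. So $\|P\|\le2\max_A|P|$, where $A=\{1/(4k)\le|x|\le1\}$. By the Hahn--Banach and Riesz theorems, some signed measure $\nu$ on $A$ of total mass $|\nu|(A)\le\epsilon$ agrees with $\Lambda$ on all such $P$.

The measure $\sigma=(\delta/x)(\Lambda-\nu)$ annihilates $x,\dots,x^k$. The total mass of $|\sigma|$ is at most $1+17^m/6+4k\delta\epsilon\le17^m/2$. Moreover, $\sigma(\{\delta\})\ge1/2$ and $\int x_+\,d\sigma_-\le\epsilon\delta$. Take $G_1=2\omega\sigma_+$ and $G_0=2\omega\sigma_-$, each completed to a distribution by an atom at zero.
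\end{proof}

\subsection*{Proof of Theorem~\ref{thm:2}(a)}
Let $\mathcal U$ be a set of $\lfloor K/2\rfloor$ categories. Take $w_e(u)=1/(3K)$, $\pi_0=1/3$, $\pi_1=0$ and
\[
\mu(u)=(\tfrac12-\Delta+WX_u,\tfrac34)\ \text{ for }u\in\mathcal U,\qquad\mu(u)=(\tfrac12+\Delta,\tfrac14)\ \text{ otherwise},
\]
where $\Delta,W\le1/8$ and $|X_u|\le1$. For $x\in[\frac38,\frac58]$, spreading mass $x$ evenly on $\mathcal U$ and $1-x$ evenly off it gives a member of $Q$. Let $q_1$ be the one with $x=1/2$, so that the margin on axis 1 is at least $1/16$. Below, $x=q_0(\mathcal U)$, and so $y_1=1/4+x/2$.

First let $K$ be below any fixed constant. Take $X_u=0$ and $\Delta=8\gamma$. Compare $x=1/2$ with $x=1/2+c\min(1,1/(\gamma\sqrt n))$. For small $c$, both distributions lie in $\mathcal P$. Their observed parts differ only in $d_0=1/2+\Delta(1-2x)$, so their samples are within total variation $0.05$. Their risk differences are point identified and differ by one sixth of the change in $x$. As $r\le C/\sqrt n$, the claim follows.

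Now let $K$ be large. Put $L=\log K$, $t=n/K$, $b=K\beta$, $\ell=1+(\log(L/t))_+$ and
\[
W=\tfrac18\min(1,\sqrt{L/t}),\quad k=\lceil8L/\ell\rceil,\quad\omega=\min(1/17,10^4/b).
\]
Apply Lemma~\ref{lem:mom} with $m=\min(k,\lfloor\log_{17}(1/\omega)\rfloor)$ and $\epsilon=10^{-8}$. Then $\delta\asymp\min(1,\ell\log b/L)$ and $W\ell\asymp\log(1+\sqrt{L/t})$. Hence $W\delta\ge c\min(1,r)$ and $\delta\ge c/L$. Set $\Delta=\max(8\gamma,W\delta)$.

Choose $S\subset\mathcal U$ with $|S|=\lfloor K/16\rfloor$. Under prior $j=0,1$, draw $X_u$ independently from $G_j$ for $u\in S$, and let $X_u=0$ elsewhere. Let $\bar x$ be the common mean of the $G_j$. Set $d_0=1/2+W\alpha|S|\bar x$ and $\xi=K^{-1}\sum_S(X_u-\bar x)$. With $V=\sum_S(q_0(u)-\alpha)X_u$, the equation $\sum_uq_0(u)\mu_0(u)=d_0$ reads
\begin{equation}\label{eq:x}
2\Delta(x-\tfrac12)=W(V+K\alpha\xi).
\end{equation}
Also, $B_1$ is constant and $B_0$ is a constant plus $2W\xi/3$. So, for a constant $c_*$ common to both priors,
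\begin{equation}\label{eq:RD}
\theta_1-\theta_0=c_*+\frac W{12\Delta}\big(V+(K\alpha-8\Delta)\xi\big).
\end{equation}

Under either prior, $|\xi|\le K^{-1/3}\le\delta/3200$ with probability at least $0.99$. Assume this. Suppose that weights in $[\alpha,\beta]$ are chosen on $S$ with $\sum_S(q_0(u)-\alpha)\le1/16$. For any $x\in[\frac38,\frac58]$, spreading the rest evenly on $\mathcal U\setminus S$ and off $\mathcal U$ gives weights in $[1/(2K),2/K]$, and so a member of $Q$. With weight $\alpha$ on $S$, the two extreme values of $x$ give $\sum_uq_0(u)\mu_0(u)-d_0=\pm\Delta/4+WK\alpha\xi$. Thus the margin is at least $\Delta/8\ge\gamma$, and the observed distribution comes from $\mathcal P$.

Our choices give $\omega|S|\ge400$ and $1/200\le(\beta-\alpha)\omega|S|\le625$. Under prior 0, Markov's inequality shows that with probability at least $0.99$, every $q_0\in Q$ has
\[
V\le(\beta-\alpha)\sum_S(X_u)_+\le\delta/800.
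\]
Under prior 1, Chebyshev's inequality shows that with probability at least $0.99$, at least $\omega|S|/2$ of the $X_u$ equal $\delta$. Put weight $\alpha$ on each category of $S$, and a further $1/400$ in total on these. Then $V=\delta/400$, and Equation~\ref{eq:x} gives $x\in[\frac38,\frac58]$, so this choice extends to a valid $q_0$. By Equation~\ref{eq:RD}, on these events the risk difference under prior 1 exceeds the sharp upper bound under prior 0 by at least $cW\delta/\Delta\ge c\min(1,r/\gamma)$.

It remains to compare the samples. Let the sample size be Poisson with mean $2n$. It is at least $n$ with probability at least $1/2$, so this at most halves the total variation. The categories are now independent. Let $\Lambda_X$ be the likelihood ratio of $X_u=X$ against $X_u=0$. Under the latter, $\Ex\Lambda_X\Lambda_{X'}=\exp(vXX')$, where
\[
v=\frac{2tW^2}{3(1/4-\Delta^2)}\le\frac{L\eu^{1-\ell}}4,\qquad\text{so that }\frac{\eu v}k\le\ell\eu^{-\ell}\le\eu^{-\ell/2}.
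\]
As the first $k$ moments agree,
\[
\Ex\Big(\int\Lambda_X\,d(G_1-G_0)\Big)^2\le4\sum_{j>k}\frac{v^j}{j!}\le4(\eu v/k)^k\le4K^{-4}.
\]
Each category thus contributes total variation at most $K^{-2}$, and the samples of size $n$ are within $2/K\le0.01$.

Let $\tau$ be the infimum of the risk differences constructed under prior 1. The upper limit of the interval is at least $\tau$ with probability at least $0.93$ under prior 1, and so $0.92$ under prior 0. The events used under prior 0 have probability at least $0.98$. Hence some $p$ in them gives probability at least $0.9$. \qed

\section{On the Upper Bound for the Sensitivity Analysis}

We prove Theorem~\ref{thm:2}(b). Constants now depend only on $\kappa$. Put $L=\log K$, $b=K\beta$ and $t=n/(4K)$. Concavity of the logarithm gives $r\ge c/\sqrt n$. If $r$ exceeds a positive constant, the interval $[-1,1]$ suffices. So we may assume that $n\ge200$.

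Let $x_u\in\mathbb R^4$ have the entries $Kp(D,E,U=u,R=0)$. We regard $s_e=Kw_e(u)$ and $\mu(u)$ as functions of $x_u$, and write $\ave$ for the mean over $u$.

\subsection*{The interval}
Take two disjoint subsamples whose sizes are independent Poisson variables with mean $n/4$. If there are too few records, which has probability at most $0.01$, report $[-1,1]$. The cell counts are independent Poisson variables with means $tx_u$. Let $\tilde x_u$ be the counts of the first subsample divided by $t$.

A polynomial $\Pi(x)$ has an unbiased estimator $\hat\Pi$ from the second subsample. It replaces the $j$th power of a coordinate by $O(O-1)\cdots(O-j+1)/t^j$, where $O$ is the count. Expanding in Charlier polynomials gives, with multi-indices $j$,
\begin{equation}\label{eq:var}
\Var_x\hat\Pi=\sum_{j\ne0}(x/t)^j(\partial^j\Pi(x))^2/j!.
\end{equation}
Below we choose a finite list $\mathcal L$ of polynomials, which may depend on $\tilde x$. Retain $p'\in\mathcal M$ if
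\begin{itemize}
\item[(i)] each probability $p'(D,E,R)$ is within $10/\sqrt n$ of its empirical value,
\item[(ii)] $|\sqrt{x'}-\sqrt{\tilde x}|\le\sqrt{\log(800K)/t}$ in all $4K$ coordinates, and
\item[(iii)] $(\hat\Pi-\Pi(x'))^2\le100|\mathcal L|\Var_{x'}\hat\Pi$ for all $\Pi\in\mathcal L$.
\end{itemize}
Report the smallest interval containing the retained risk differences. The true distribution fails each test with probability at most $0.01$. For (i) and (iii), this is Chebyshev's inequality. For (ii), it is the Chernoff bound $\Pr(|\sqrt O-\sqrt{\Ex O}|\ge z)\le2\eu^{-z^2}$. So the interval is honest on $\mathcal M$.

Suppose that $p\in\mathcal P$ and $p'$ are both retained. Let $h(\lambda)=\max_{a\in Z}\lambda\cdot a$, and let primes refer to $p'$. We will show that
\begin{equation}\label{eq:goal}
h'(\lambda)\le h(\lambda)+Cr\ \text{ whenever }\|\lambda\|_1\le1,\qquad|B_e'-B_e|\le Cr.
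\end{equation}
Then every point of $Z'$ is within $Cr$ of $Z$. By (i), $|\pi_e'-\pi_e|$ and $\pi_e|d_e'-d_e|$ are at most $Cr$. Lemma~\ref{lem:sharp} then puts $\theta_e'$ within $Cr/\gamma$ of $B_e+\pi_{\bar e}Y_e$, which proves the theorem.

\subsection*{Smoothing}
Let $f(v)=\max(K\alpha v,bv)$. By linear programming duality,
\[
h(\lambda)=\min_\tau\big[\tau+\ave f(\lambda\cdot\mu(u)-\tau)\big].
\]
Let $m=\lceil\log b\rceil+1$, and let $V$ have density proportional to $(\sin v/v)^{2m}$. Bounding the normalizing integral from below on $[-1,1]$ gives $\Ex(V-2)_+\le(2\sin1)^{-2m}\le1/b$. For $T>0$, put $\sigma=4m/T$ and
\[
F(v)=\sigma+\Ex f(v-\sigma+2mV/T).
\]
Jensen's inequality and the subadditivity of $f$ give $\sigma+f(v-\sigma)\le F(v)\le f(v)+2\sigma$. So replacing $f$ by $F$ increases the above minimum by between 0 and $2\sigma$.

The function $F''$ is a multiple of a shifted density of $2mV/T$. Hence $F'$ is entire of exponential type at most $T$, and $0\le F'\le b$ on $\mathbb R$. Such a function satisfies $|F'(z)|\le b\,\eu^{T|\mathrm{Im}\,z|}$ \cite[Theorem 6.2.4]{Boas}.

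Let $\mathcal F$ consist of the functions $s_{\bar e}\mu_e$ and $F(\lambda\cdot\mu-\tau)-F(-\tau)$, for $\|\lambda\|_1\le1$ and $\tau\in\mathbb R$. Equation~\ref{eq:goal} follows if, for some $T$ with $(\log b)/T\le Cr$,
\begin{equation}\label{eq:goal2}
|\ave\Phi(x_u')-\ave\Phi(x_u)|\le Cr\quad\text{for all }\Phi\in\mathcal F.
\end{equation}
Let $A$ be a large constant, fixed in the first case below.

\subsection*{The case $t>AL$}
Put $W=\sqrt{L/t}$, so that $r\asymp W(\log b)/L$. By (ii), $x_u$ and $x'_u$ are within $C_0W$ of $\tilde x_u$, where we take $C_0^2\ge8\kappa$. For large $A$, the complex polydisc of radius $4C_0W$ around $\tilde x_u$ has $|s_e|\ge1/(2\kappa)$ and coordinates of modulus at most $2\kappa$. (For an $\tilde x$ without this property, let $\mathcal L$ be empty.) So $\mu$ is $C$-Lipschitz there. If $b>K^{1/100}$, then $r\asymp W$ and Equation~\ref{eq:goal} is immediate with $\mathcal L$ empty.

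Otherwise, take $T=cL/W$ with $c$ small. On the polydisc,
\[
|\Phi-\Phi(\tilde x_u)|\le CbW\eu^{CTW}\le M:=CWK^{1/50}.
\]
Let $P_u$ be the Taylor polynomial of $\Phi-\Phi(\tilde x_u)$ at $\tilde x_u$ of degree $k=\lceil L\rceil\le2L$. Each homogeneous term is bounded by $M$ on the polydisc. So the remainder at $x_u$ and $x_u'$ is at most $M4^{-k}\le M/K$, and $|P_u|\le M$ within radius $2C_0W$. Cauchy's estimate gives $|\partial^jP_u|\le j!M(C_0W)^{-|j|}$ at both points. By Equation~\ref{eq:var}, the estimator of $\Pi_\Phi=\ave P_u(x_u)$ has, under both $p$ and $p'$, variance at most
\[
\frac{M^2}K\sum_{|j|\le k}\Big(\frac{2\kappa k}{C_0^2L}\Big)^{|j|}\le\frac{16M^2}K.
\]

We next reduce $\mathcal F$ to a finite list. Let $\tilde\mu_u$ be the value of $\mu$ at $\tilde x_u$, and let $W_1=CW$ bound its distance to $\mu(u)$ and $\mu'(u)$. The function $\Psi(v)=F(v+W_1)-F(v-W_1)$ is nondecreasing, with values in $[0,2bW_1]$. Since $F'$ is monotone, for $|z|,|z^\circ|\le W_1$ we have
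\[
|F(v+z)-F(v)-F(v^\circ+z^\circ)+F(v^\circ)|\le|\Psi(v)-\Psi(v^\circ)|+b|z-z^\circ|.
\]
The functions $u\mapsto\Psi(\lambda\cdot\tilde\mu_u-\tau)/(2bW_1)$ have pseudo-dimension at most 3, being a monotone transform of part of a vector space of dimension at most 3. A $[0,1]$-valued class of pseudo-dimension $j$ has $L^1$ covering number at most $\eu(j+1)(2\eu/\epsilon)^j$ under any distribution \cite{Haussler}.

Take $\epsilon=K^{-1/50}$ and refine such a cover by a grid for $\lambda$. This splits the pairs $(\lambda,\tau)$ into at most $C\epsilon^{-5}=CK^{1/10}$ classes. Within a class, $\ave[\Phi(x_u)-\Phi(\tilde x_u)]$ varies by at most $CbW\epsilon$, and likewise at $x'$. Let $\mathcal L$ contain $\Pi_\Phi$ for one $\Phi$ per class and for both functions $s_{\bar e}\mu_e$. By (iii), the left side of Equation~\ref{eq:goal2} is at most
\[
C\big(bW\epsilon+M/K+MK^{1/20-1/2}\big)\le CWK^{-1/100}\le Cr.
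\]

\subsection*{The case $t\le AL$}
Put $\ell=1+(\log(L/t))_+$, so that $r\asymp\ell(\log b)/L$. Let $k$ be the largest even integer not above $c_1L/\ell$, with $c_1$ small. We may assume that $k\ge C_1\log b$ for a large $C_1$, since otherwise $r\ge c$. Take $T=c_2k$ with $c_2$ small, so that $(\log b)/T\le Cr$.

Let $\mathcal L$ consist of the moments $\ave x_u^j$ with $|j|\le k$. By (ii), all the entries of $tx_u$ and $tx_u'$ are at most $CL$. A falling factorial of order $i$ of a Poisson count $O$ has second moment at most $(\Ex O+i)^{2i}$. So the variances in (iii) are at most $(C\eu^\ell)^{2k}/K\le K^{-9/10}$. As $|\mathcal L|\le(k+1)^4$, these moments of $p$ and $p'$ differ by at most $CK^{-1/3}$.

Use the affine coordinates
\[
\xi=\big(1-s_0/\kappa,\ 1-s_1/\kappa,\ s_0\mu_0/(2\kappa),\ s_1\mu_1/(2\kappa)\big).
\]
Under $p$, every category has $\|\xi\|\le\rho_0=1-\kappa^{-2}$. Fix $\rho_0<\rho_1<\rho_2<1$. Each $\Phi\in\mathcal F$ is analytic and bounded by $M=Cb\,\eu^{CT}$ on the complex polydisc $\|\xi\|\le\rho_2$. Let $P$ be its Taylor polynomial of degree $k-1$ at $\xi=0$. For every $x$ with positive entries,
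\[
|\Phi-P|\le CM(\|\xi\|/\rho_1)^k\le CM\rho_1^{-k}\sum_{i=1}^4\xi_i^k.
\]
To see this, note that the homogeneous term of degree $j$ is at most $M(\|\xi\|/\rho_2)^j$. If $\|\xi\|\le\rho_1$, sum over $j\ge k$. Otherwise, sum over $j<k$ and use $|\Phi|\le Cb(1+\|\xi\|)$.

Both $P$ and the last bound are polynomials in $x$ of degree at most $k$, whose coefficients have absolute sum at most $C^kM$. Their averages under $p$ and $p'$ therefore differ by at most $C^kMK^{-1/3}$. Hence the left side of Equation~\ref{eq:goal2} is at most
\[
CM\big((\rho_0/\rho_1)^k+C^kK^{-1/3}\big)\le Cb\,\eu^{CT}(\rho_0/\rho_1)^k\le C\eu^{-ck}\le Cr,
\]
by the choices of $c_1$, $c_2$ and $C_1$. \qed

\end{document}
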